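\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.4in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\begin{document}

\title[A short proof of the fluctuation CLT for OT]{A Short Proof of the Fluctuation Limit Theorem for Optimal Transport on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the optimal transport (OT) cost of order $p\geq 1$ between an empirical measure and a fixed probability on the real line. Centered at its mean and multiplied by $\sqrt n$, this cost is known to converge weakly when both laws have finite moments of order $2p$ and the target has a continuous quantile function. We give a short, self-contained proof that uses no functional limit theorem. For $p>1$, an exact formula for the effect of resampling one observation reduces the result to the classical central limit theorem, with no truncation or approximation of the marginals. For $p=1$, one moment computation serves both to prove convergence and to construct the limit. We also determine when the Gaussian limit is degenerate, correcting the criterion stated in the literature.
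\end{abstract}

\maketitle

\section{Introduction}

Inference based on optimal transport (OT) requires limit laws for the empirical transportation cost. The survey \cite{survey} by del Barrio, Gonz\'alez-Sanz, Loubes and Rodr\'iguez-V\'itores builds its account of these laws on a one-dimensional result, \cite[Theorem~2.1]{survey}, part of which is proved there for the first time. This is the theorem that we reprove.

We begin with some notation. Let $P$ and $Q$ be probabilities on $\R$ with finite moments of order $p\geq1$ and distribution functions $F$ and $G$. The quantile function $F^{-1}$ is characterized by
\begin{equation}\label{eq:inverse}
F^{-1}(t)\leq x\iff t\leq F(x),\qquad 0<t<1,\ x\in\R.
\end{equation}
The OT cost $\T_p(P,Q)$ is the minimum of $\int|x-y|^p\,d\pi(x,y)$ over the couplings $\pi$ of $P$ and $Q$. It satisfies (see \cite[Section~2.2]{villani})
\begin{equation}\label{eq:cost}
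\T_p(P,Q)=\int_0^1|F^{-1}(t)-G^{-1}(t)|^p\,dt,\qquad
\T_1(P,Q)=\int_\R|F(x)-G(x)|\,dx.
\end{equation}
We take $U_0,U_1,\dots$ i.i.d.\ uniform on $(0,1)$ and set $X_i=F^{-1}(U_i)$, so that the $X_i$ are i.i.d.\ with law $P$. The empirical measure of $X_1,\dots,X_n$ is $P_n$, and its distribution function is $F_n$. Our object is the fluctuation
$$Z_n:=\sqrt n\,\big(\T_p(P_n,Q)-\E[\T_p(P_n,Q)]\big).$$

As in earlier work, the basic tool is the Efron--Stein inequality \cite[Theorem~3.1]{BLM}. If $R$ is a symmetric, square integrable function of $U_1,\dots,U_n$, and $\tilde R$ is obtained from it by putting $U_0$ in place of $U_1$, then
\begin{equation}\label{eq:ES}
\Var(R)\leq\frac n2\,\E\big[(R-\tilde R)^2\big].
\end{equation}
Apart from \eqref{eq:cost} and \eqref{eq:ES}, we need only four textbook results: the Glivenko--Cantelli theorem, the finite-dimensional central limit theorem (CLT), Hoeffding's inequality and the method of moments.

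Section~\ref{sec:1d} states the theorem, compares our argument with the existing ones and discusses degenerate limits. Complete proofs are in the supplementary material that follows the references.

\section{Central limit theorems on the real line}\label{sec:1d}

\subsection{CLTs for the centered cost}

Write $h(x)=|x|^p$ and let $\ell$ be Lebesgue measure. For $p>1$ the limit is described by
\begin{equation}\label{eq:phi}
\varphi(t):=\int_{F^{-1}(1/2)}^{F^{-1}(t)}h'\big(x-G^{-1}(F(x))\big)\,dx,\qquad
\sigma_p^2(P,Q):=\Var(\varphi(U_1)).
\end{equation}
By \eqref{eq:inverse}, $F(x)$ stays between $1/2$ and $t$ inside the interval of integration. Hence the integrand is bounded there, and $\varphi(t)$ is finite for every $t\in(0,1)$. For $p=1$ we take a standard Brownian bridge $B$ and set
$$v(x):=\mathbb I_{\{F(x)=G(x)\}}\,|B(F(x))|+\sgn(F(x)-G(x))\,B(F(x)),$$
with the convention $\sgn(0)=0$.

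\begin{theorem}\label{thm:main}
Let $P$ and $Q$ have finite moments of order $2p$.
\begin{enumerate}
\item If $p>1$ and $G^{-1}$ is continuous on $(0,1)$, then $\varphi\in L_2(0,1)$ and
$$Z_n\underset w\to N(0,\sigma_p^2(P,Q)).$$
\item If $p=1$, then the limit
$$\gamma(P,Q):=\lim_{m\to\infty}\int_{-m}^m\big(v(x)-\E[v(x)]\big)\,dx$$
exists in $L_2$, and $Z_n\underset w\to\gamma(P,Q)$. The law of $\gamma(P,Q)$ is Gaussian if $\ell(F=G)=0$.
\end{enumerate}
In both cases $\Var(Z_n)$ converges to the variance of the limit.
\end{theorem}

These are the limit statements of \cite[Theorem~2.1]{survey}, with the same definitions of $\sigma_p^2(P,Q)$ and $\gamma(P,Q)$. That theorem also has a clause on the positivity of $\sigma_p^2(P,Q)$, which we examine in Section~\ref{sec:degenerate}.

Part~(1) is due to del Barrio, Gordaliza and Loubes \cite{BGL}. Their proof goes by approximation. It requires a variance bound, a truncation of both marginals, an approximate continuity estimate for the centered cost as a function of $F$, and a continuity lemma for the limiting variance. We use none of these steps. We follow instead the Efron--Stein linearization of del Barrio and Loubes \cite{BL}, in which \eqref{eq:ES} is applied to the cost minus a sum of i.i.d.\ terms. In \cite{BL,BGSL} that method is developed in general dimension, for absolutely continuous $P$, and it rests on a stability theory for OT potentials. Moreover, \cite{BL} assumes extra moments, and \cite{BGSL} removes them through weak compactness and Ces\`aro means.

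Our observation is that on the line a single formula, \eqref{eq:increment} below, does all this work for arbitrary $P$. It expresses the effect of resampling one observation as the integral in \eqref{eq:phi}, with $F(x)$ replaced by a randomized rank. Ranks are consistent, which gives almost sure convergence. Randomized ranks of observations are \emph{exactly} uniform, which gives uniform integrability under moments of order $2p$. The ingredients have precedents. Uniformity of ranks is used in \cite{BGL} to bound the variance. The change in the order of integration behind \eqref{eq:increment}, and linearization in $L_2$, are classical for $L$-statistics \cite{Boos,Stigler}.

Part~(2) is due to del Barrio, Gin\'e and Matr\'an \cite{BGM} for $P=Q$ and to \cite{survey} in general. From \cite{survey} we keep the cut-off at $\pm m$, which is part of the definition of the limit, and the use of \eqref{eq:ES} beyond the cut-off. The rest of the proof in \cite{survey} relies on the CLT in Banach spaces of cotype~2, Skorohod's representation, a separate check of moment convergence, and a covariance inequality for $|B|$ derived from \cite{WS}, which is needed to construct $\gamma(P,Q)$. We replace all of these by the moment computation \eqref{eq:moments}. Since it yields convergence of variances, the tail bound for the sample passes to the Brownian bridge with no further calculation. That integrals of processes can be handled through finite-dimensional distributions, without tightness, is an old idea; see for instance \cite{CK}.

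\subsection{The degenerate case}\label{sec:degenerate}

It is stated in \cite[Theorem~2.1]{survey} that $\sigma_p^2(P,Q)>0$ except when $P=Q$ or $P$ is a Dirac measure. This clause is false as it stands. If $P=\frac12(\delta_{-1}+\delta_1)$ and $Q=\delta_0$, then $\T_p(P_n,Q)=1$ for every sample. With the same $P$ and with $Q$ uniform on $(-1,1)$ the variance still vanishes, because $\int_{-1}^1h'(x)\,dx=0$. The correct statement is that the limit degenerates exactly when $P$ is a nearest-point projection of $Q$.

\begin{proposition}\label{prop:degenerate}
In the setting of Theorem~\ref{thm:main}(1), let $S$ be the support of $P$. Then $\sigma_p^2(P,Q)=0$ if and only if
\begin{equation}\label{eq:nearest}
|F^{-1}(t)-G^{-1}(t)|=\dist(G^{-1}(t),S)\quad\text{for all }t\in(0,1).
\end{equation}
This holds if $P=Q$ or $P$ is a Dirac measure. If $P$ has no atoms, it holds only if $P=Q$.
\end{proposition}

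The relation between degenerate limits, constant potentials and projections is studied for bounded costs on general spaces in \cite[Section~4]{HKMS}. Proposition~\ref{prop:degenerate} is a one-dimensional counterpart, which we prove directly. It plays no role in the proof of Theorem~\ref{thm:main}.

\section*{Supplementary Material}

Note first that $\T_p(P_n,Q)\leq2^{p-1}\big(\frac1n\sum_{i=1}^n|X_i|^p+\int|y|^p\,dQ(y)\big)$, so the empirical cost is square integrable.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $W$ be uniform on $(0,1)$ and independent of the $U_i$, and let $\E_W$ denote integration over $W$ alone. Define the randomized rank
$$V_n(u):=\frac{W+\#\{2\leq j\leq n:\ U_j\leq u\}}n\in(0,1).$$
The function $V_n$ is nondecreasing and, by the Glivenko--Cantelli theorem, a.s.\ $V_n(u)\to u$ for all $u\in(0,1)$. At $u=U_0$ or $u=U_1$ the count in the numerator is uniform on $\{0,\dots,n-1\}$, by exchangeability. Hence $V_n(U_0)$ and $V_n(U_1)$ are uniform on $(0,1)$ for every $n$.

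\smallskip
\emph{The increment.} Let $\tilde P_n$ be the empirical measure of $X_0,X_2,\dots,X_n$, with distribution function $\tilde F_n$. We claim that
\begin{equation}\label{eq:increment}
\begin{gathered}
n\big(\T_p(P_n,Q)-\T_p(\tilde P_n,Q)\big)=\E_W[\Delta_n],\\
\text{where}\quad\Delta_n:=\int_{X_0}^{X_1}h'\big(x-G^{-1}(V_n(F(x)))\big)\,dx.
\end{gathered}
\end{equation}
Both sides change sign when $U_0$ and $U_1$ are exchanged, so we may assume $X_0\leq X_1$. By \eqref{eq:cost}, \eqref{eq:inverse} and Fubini's theorem,
\begin{align*}
\T_p(P_n,Q)-\T_p(\tilde P_n,Q)
&=\int_0^1\int_{\tilde F_n^{-1}(t)}^{F_n^{-1}(t)}h'(x-G^{-1}(t))\,dx\,dt\\
&=\int_{X_0}^{X_1}\int_{F_n(x)}^{\tilde F_n(x)}h'(x-G^{-1}(t))\,dt\,dx.
\end{align*}
Fubini's theorem applies because $x$ ranges over a bounded interval and $|G^{-1}|^{p-1}$ is integrable. For $X_0\leq x<X_1$ the interval $(F_n(x),\tilde F_n(x))$ has length $1/n$, and $V_n(F(x))$ is uniform on it, given the $U_i$. This proves \eqref{eq:increment}.

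\smallskip
\emph{Its limit.} Put
$$M_n:=|X_0|+|X_1|+|G^{-1}(V_n(U_0))|+|G^{-1}(V_n(U_1))|.$$
If $x$ is strictly between $X_0$ and $X_1$, then $F(x)$ is between $U_0$ and $U_1$, by \eqref{eq:inverse}. Since $G^{-1}\circ V_n$ is monotone, the integrand of $\Delta_n$ is at most $pM_n^{p-1}$ in absolute value, and so $|\Delta_n|\leq pM_n^p$. The sequence $M_n$ is a.s.\ bounded, because $V_n(U_i)\to U_i\in(0,1)$ for $i=0,1$. Continuity of $G^{-1}$ and bounded convergence therefore give
$$\Delta_n\to\Delta:=\int_{X_0}^{X_1}h'\big(x-G^{-1}(F(x))\big)\,dx=\varphi(U_1)-\varphi(U_0)\quad\text{a.s.}$$
The four variables appearing in $M_n$ have laws $P,P,Q,Q$, whatever the value of $n$. Thus $M_n^{2p}$ is uniformly integrable, and so is $\Delta_n^2$. It follows that $\Delta\in L_2$, whence $\varphi\in L_2(0,1)$ by Fubini's theorem, and that $\Delta_n\to\Delta$ in $L_2$.

\smallskip
\emph{Conclusion.} By \eqref{eq:ES}, \eqref{eq:increment} and Jensen's inequality,
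\begin{align*}
\Var\Big(\sqrt n\,\T_p(P_n,Q)-\frac1{\sqrt n}\sum_{i=1}^n\varphi(U_i)\Big)
&\leq\frac12\,\E\big[(\E_W[\Delta_n]-\Delta)^2\big]\\
&\leq\frac12\,\E\big[(\Delta_n-\Delta)^2\big]\to0.
\end{align*}
Hence $\Var(Z_n)\to\sigma_p^2(P,Q)$, and the classical CLT for the variables $\varphi(U_i)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Set
$$\alpha_n:=\sqrt n\,(F_n-F),\qquad\xi_n:=\sqrt n\,\big(|F_n-G|-|F-G|\big).$$
Then $|\xi_n|\leq|\alpha_n|$, and $\int_\R|\alpha_n|=\sqrt n\,\T_1(P_n,P)$ is square integrable. For a Borel set $A$, let $Z_n(A)$ be $\int_A\xi_n$ minus its mean. By \eqref{eq:cost}, $Z_n=Z_n(\R)$. For bounded $A$, let $\gamma(A)$ be $\int_Av$ minus its mean.

\smallskip
\emph{Bounded sets.} Fix $x$. Since $F_n(x)\to F(x)$ a.s., we have a.s., for all large $n$,
$$\xi_n(x)=\mathbb I_{\{F(x)=G(x)\}}\,|\alpha_n(x)|+\sgn(F(x)-G(x))\,\alpha_n(x).$$
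The CLT in $\R^r$ then gives $\xi_n(x_1)\cdots\xi_n(x_r)\underset w\to v(x_1)\cdots v(x_r)$ for all $x_1,\dots,x_r$. Hoeffding's inequality \cite[Theorem~2.8]{BLM} states that $\mathbb P(|\alpha_n(x)|>z)\leq2e^{-2z^2}$ for $z>0$. By H\"older's inequality, these products are thus bounded in $L_2$, uniformly in $n$ and $x_1,\dots,x_r$. So their expectations converge and are uniformly bounded. For bounded $A$ and every integer $r\geq1$ we obtain
\begin{equation}\label{eq:moments}
\E\Big[\Big(\int_A\xi_n\Big)^r\Big]
=\int_{A^r}\E[\xi_n(x_1)\cdots\xi_n(x_r)]\,dx_1\cdots dx_r
\longrightarrow\E\Big[\Big(\int_Av\Big)^r\Big].
\end{equation}
Convergence of all moments implies weak convergence when the limit $Y$ satisfies $\E[e^{|Y|}]<\infty$ \cite[Theorems~30.1 and~30.2]{Billingsley}. For $Y=\int_Av$, Jensen's inequality gives $\E[e^{|Y|}]\leq\sup_t\E[e^{\ell(A)|B(t)|}]<\infty$. Therefore
\begin{equation}\label{eq:bounded}
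Z_n(A)\underset w\to\gamma(A)\quad\text{and}\quad\|Z_n(A)\|_2\to\|\gamma(A)\|_2\qquad\text{for bounded }A.
\end{equation}

\smallskip
\emph{Tails.} Putting $X_0$ in place of $X_1$ changes $\xi_n$ only between these two points, and by at most $n^{-1/2}$. If $A$ is disjoint from $[-m,m]$, the part of $A$ between the two points has measure at most $(|X_0|-m)_++(|X_1|-m)_+$. For such $A$ and all $n$, \eqref{eq:ES} gives
\begin{equation}\label{eq:tail}
\|Z_n(A)\|_2\leq\varepsilon_m:=\sqrt2\,\big\|(|X_1|-m)_+\big\|_2,
\end{equation}
and $\varepsilon_m\to0$ as $m\to\infty$.

\smallskip
\emph{Conclusion.} Write $\gamma_m=\gamma([-m,m])$. Taking $A=\{m<|x|\leq m'\}$ in \eqref{eq:bounded} and \eqref{eq:tail} shows that $\|\gamma_{m'}-\gamma_m\|_2\leq\varepsilon_m$ for $m'>m$. So $\gamma_m$ has a limit $\gamma(P,Q)$ in $L_2$, and
$$\|\gamma(P,Q)-\gamma_m\|_2\leq\varepsilon_m,\qquad\|Z_n-Z_n([-m,m])\|_2\leq\varepsilon_m.$$
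By \eqref{eq:bounded} with $A=[-m,m]$, every bounded $1$-Lipschitz function $f$ satisfies
$$\limsup_{n\to\infty}\big|\E[f(Z_n)]-\E[f(\gamma(P,Q))]\big|\leq2\varepsilon_m.$$
The same bound holds for $\limsup_n\big|\|Z_n\|_2-\|\gamma(P,Q)\|_2\big|$. Letting $m\to\infty$ proves weak convergence and convergence of variances. Finally, if $\ell(F=G)=0$, then each $\gamma_m=\int_{-m}^m\sgn(F-G)\,B\circ F$ is Gaussian, and so is the $L_2$ limit $\gamma(P,Q)$.
\end{proof}

\begin{remark}
When $p=1$ and $\ell(F=G)=0$, asymptotic normality needs no cut-off either. The proof of part~(1) uses $p>1$ and the continuity of $G^{-1}$ only to ensure that $t\mapsto h'(x-G^{-1}(t))$ is continuous at $t=F(x)$, for almost every $x$ with $0<F(x)<1$. With $h'=\sgn$, this holds whenever $F(x)\neq G(x)$ and $x$ is not an atom of $Q$. That proof therefore applies and gives the limit $N(0,\sigma_1^2(P,Q))$, with the variance defined by \eqref{eq:phi}.
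\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:degenerate}]
Let $g(x)=h'(x-G^{-1}(F(x)))$, defined where $0<F(x)<1$. By \eqref{eq:inverse} and monotonicity, $g(x)\leq h'(x-G^{-1}(t))$ for $x\geq F^{-1}(t)$, and the reverse inequality holds for $x<F^{-1}(t)$. Integrating, we get for all $s,t\in(0,1)$
$$\varphi(s)-\varphi(t)\leq|F^{-1}(s)-G^{-1}(t)|^p-|F^{-1}(t)-G^{-1}(t)|^p.$$
If $\sigma_p^2(P,Q)=0$, then the left-continuous function $\varphi$ is constant. Since the range of $F^{-1}$ is a dense subset of $S$, \eqref{eq:nearest} follows.

Conversely, assume \eqref{eq:nearest}. Let $C$ be the countable set of finite endpoints of the components of $\R\setminus S$. A point $x\in S\setminus C$ is approached by $S$ from both sides. Hence $F^{-1}(F(x))=x$, and $x$ is not a nearest point of $S$ to any $y\neq x$. So \eqref{eq:nearest} at $t=F(x)$ gives $G^{-1}(F(x))=x$, that is, $g(x)=0$.

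On a bounded component $(a,b)$ of $\R\setminus S$, the function $F$ equals a constant $t\in(0,1)$, with $F^{-1}(t)=a$ and $F^{-1}(t+)=b$. By \eqref{eq:nearest} and the continuity of $G^{-1}$, both $a$ and $b$ are nearest points of $S$ to $y=G^{-1}(t)$. Thus $\int_a^bg=|b-y|^p-|a-y|^p=0$. The interval of integration in \eqref{eq:phi} is a union of such components and a subset of $S$. Therefore $\varphi\equiv0$.

Condition \eqref{eq:nearest} is immediate if $P=Q$ or $S$ is a single point. When it holds, $F^{-1}(t)\neq G^{-1}(t)$ forces $F^{-1}(t)\in C$. If $P$ has no atoms, then $P(C)=0$, so $F^{-1}=G^{-1}$ almost everywhere and $P=Q$.
\end{proof}

\end{document}
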